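# A Short Convergence Proof for BRAINZOOM

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much machinery does the convergence of BRAINZOOM require? This algorithm of Fu et al. fuses MEG and fMRI data by alternating updates. Its analysis combines a general block-minimization theorem, Hessian and Fourier estimates, and a separate argument for the rate. We derive both convergence claims from one elementary inequality. For positive splitting and smoothing parameters, and with a misprinted gradient coefficient corrected, we show that *(a) every limit point is stationary*, and *(b) the best stationarity gap in $N$ iterations is $O(1/N)$* if the step sizes stay away from zero. The original rate bound needs the same condition, and *(c) a small example shows that it cannot be dropped*.

## 1 Introduction

BRAINZOOM [1] reconstructs brain activity from two measurements, one sharp in time and the other sharp in space. It cycles through a scale $\tau$, an auxiliary matrix $W$, and the activity matrix $Z$. Theorem 1 of [1] asserts that its limit points are stationary and that its optimality gap is $O(1/r)$.

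All three updates have the same form: the displacement $\Delta$ solves $L\Delta=-g$, where $g$ is half a partial gradient, and the cost falls by at least $L\|\Delta\|^2$. These decreases have a finite sum, and both claims follow. Our contributions are:

- **One Inequality**: Expanding squares and using one tangent line proves the decrease for all three blocks (Appendix A).
- **Short Proof**: Each claim then takes a few lines and no external convergence theorem (Appendix B). The first needs neither bounded iterates nor unique block minimizers. The second recovers the rate bound of [1].
- **Precise Statement**: The claims concern the iteration with a corrected gradient coefficient, and the rate needs step sizes bounded away from zero. Section 3.4 explains both points. Section 4 refutes the rate without this condition.

| Ingredient | Proof in [1] | This proof |
|---|---|---|
| General block-minimization theorem | used | not used |
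| Unique block minimizers, $T_tZ\neq0$ | used | not used |
| Kronecker-form Hessians, Fourier diagonalization | used | not used |
| Arguments for the two claims | separate | one shared sum |

Table 1: What the two proofs rely on.

## 2 Background and Related Work

**The Original Analysis:** Fu et al. obtain stationarity from the block successive upper-bound minimization theorem of Razaviyayn, Hong and Luo [2]. They obtain the rate by summing three descent estimates. We keep their step sizes, their gap, and their idea of summing, and let the sum prove stationarity as well.

**Block Descent Methods:** Summing sufficient decreases is a standard technique [3, 4, 5], and we claim no novelty for it. As in Bolte, Sabach and Teboulle [4], we test an iterate using the sweep that produced it. The analyses in [4, 5] keep the block constants bounded above and away from zero, which BRAINZOOM does not guarantee. The rate of Peng and Vidal [6] for block majorization assumes compact domains. Yang [7] secures bounded iterates by adding a control term to the updates. Here it suffices that the constants are continuous and that two of them have a positive lower bound.

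**Reweighting and Scaling:** The tangent-line bound for the smoothed $\ell_p$ penalty is the usual basis of iteratively reweighted least squares; see Lu, Lin and Yan [8]. It also appears in [1]. That step sizes can vanish along unbounded sequences is noted in [9], and slowdowns caused by scaling are studied in [10]. Our example is a related effect.

## 3 The Method and Its Guarantee

**3.1 Notation & Assumptions.** All matrices are real, $\|\cdot\|$ is the Frobenius norm, and $*$ is the entrywise product. The expression $|A|^2$, and powers and maxima of such matrices, are taken entrywise. Fix $\mu>0$, $\epsilon>0$, $\rho\ge0$ and $0<p\le2$, and put
$$\|A\|_{p,\epsilon}^p=\sum_{i,j}(a_{ij}^2+\epsilon)^{p/2},\qquad D(A)=(|A|^2+\epsilon)^{(p-2)/4}.$$
The data $X_t,X_s$ and the sensing matrices $T_t,T_s$ are arbitrary. The maps $Z\mapsto H_sZ$ and $Z\mapsto ZH_t$ take differences in space and in time. Their stencil is either $(1,-1)$, with $c_H=2$, or $(-1,2,-1)$, with $c_H=4$.

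**3.2 Problem formulation.** Problem (3.7) of [1] is to minimize, over $x=(Z,W,\tau)$, the smooth function
$$
\begin{aligned}
f(x)={}&\|X_t-\tau T_tZ\|^2+\|X_s-(Z*W)T_s\|^2+\mu\|Z-W\|^2\\
&+\rho\big(\|H_sZ\|_{p,\epsilon}^p+\|ZH_t\|_{p,\epsilon}^p\big).
\end{aligned}\tag{3.1}
$$
Write $f_\star=\inf f\ge0$.

**3.3 The iteration.** Like [1], we work with halved gradients $g_B=\frac12\nabla_Bf$ for the blocks $B\in\{\tau,W,Z\}$. With $D_s=D(H_sZ)$, $D_t=D(ZH_t)$ and $R=((Z*W)T_s-X_s)T_s^T$, these are
$$
\begin{aligned}
g_\tau&=\langle T_tZ,\ \tau T_tZ-X_t\rangle,\\
g_W&=Z*R+\mu(W-Z),\\
g_Z&=\tau T_t^T(\tau T_tZ-X_t)+W*R+\mu(Z-W)\\
&\quad+\tfrac{\rho p}{2}\Big(H_s^T\big[|D_s|^2*(H_sZ)\big]+\big[|D_t|^2*(ZH_t)\big]H_t^T\Big).
\end{aligned}
$$
Let $\lambda_t=\lambda_{\max}(T_t^TT_t)$ and $\lambda_s=\lambda_{\max}(T_sT_s^T)$. The reciprocal step sizes of [1] are
$$
\begin{aligned}
L_\tau&=\|T_tZ\|^2,\qquad L_W=\lambda_s\max|Z|^2+\mu,\\
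L_Z&=\lambda_t\tau^2+\lambda_s\max|W|^2+\mu+\rho c_H^2\big(\max|D_s|^2+\max|D_t|^2\big).
\end{aligned}
$$
Every $g_B$ and $L_B$ is continuous in $x$, and $L_W,L_Z\ge\mu$.

One iteration performs $B\leftarrow B-g_B/L_B$ for $B=\tau,W,Z$ in this order, always at the current point. For $\tau$ this is the least-squares update $\tau\leftarrow\langle X_t,T_tZ\rangle/\|T_tZ\|^2$. If $T_tZ=0$, a case left undefined in [1], then $g_\tau=L_\tau=0$ and we leave $\tau$ unchanged.

Denote the points visited in iteration $r$ by
$$x_r\xrightarrow{\ \tau\ }y_r\xrightarrow{\ W\ }y_r'\xrightarrow{\ Z\ }x_{r+1}.$$
Let $\Delta_B^r$ be the displacement of block $B$, and let $g_B^r,L_B^r$ be evaluated just before that block moves. In all cases,
$$L_B^r\Delta_B^r=-g_B^r.\tag{3.2}$$

**3.4 Convergence Properties.** The optimality gap defined in [1, Appendix B] is
$$\phi_r=(g_\tau^r)^2+\|g_W^r\|^2+\|g_Z^r\|^2.$$
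Put $\Lambda_N=\max\{L_B^r:\ r\le N,\ B\in\{\tau,W,Z\}\}$ and $\Lambda=\sup_N\Lambda_N$.

**Theorem 1.** *Under the assumptions of Section 3.1, run the iteration of Section 3.3 from any $x_1$.*

*1) Every limit point of $(x_r)$ is a stationary point of $f$.*

*2) For every $N\ge1$,*
$$\min_{r\le N}\phi_r\le\frac{\Lambda_N\,(f(x_1)-f_\star)}{N}.$$
*This is $O(1/N)$ if $\Lambda<\infty$, and in particular if the iterates are bounded.*

The complete proof occupies Appendices A and B.

**Remark (the rate).** The proof in [1] counts the iterations until $\phi_r$ first falls below a tolerance, so it too concerns the best iterate. Its final bound is $(f(x_1)-f_\star)/(cN)$, where $c$ is at most each of the step sizes $1/L_B^r$. That argument needs $c>0$, which gives $\Lambda_N\le1/c$. Hence part 2 implies the bound of [1]. Appendix C, which Theorem 1 does not use, adds last-iterate rates for bounded sequences.

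**Remark (the coefficient).** Formula (3.13) of [1] prints the coefficient $1$ where $g_Z$ has $\rho p/2$. Fixed points of the printed iteration are stationary for the regularization weight $2/p$ in place of $\rho$, so the coefficient must be corrected to solve (3.1).

Our proof also covers any coefficient $\kappa\in[0,\rho]$ with the same step sizes, provided the weight in $f$ is read as $2\kappa/p$. This includes $\kappa=\rho$, which comes from differentiating the surrogate (3.11) of [1]. It also includes the printed $\kappa=1$ when $\rho\ge1$.

## 4 A Counterexample to an Unconditional Rate

The following instance has $\rho p/2=1$, so the printed and corrected iterations coincide.

**Example.** Let $Z,W$ be $3\times3$, and take
$$p=2,\quad \mu=\rho=\epsilon=1,\quad H_s=H_t^T=(-1,2,-1),$$
$$T_t=(1,0,0),\quad X_t=(1,1,1),\quad T_s=I,\quad X_s=0.$$
Start with $\tau=1$, $W=0$, and all columns of $Z$ equal to $(1/40,0,2)^T$. Then $\phi_r>1$ for every $r$.

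*Proof.* The updates treat the columns alike. So $Z$ always has three equal columns $z$, $W$ has three equal columns $w$, and $ZH_t=0$. The $W$-update replaces $w_i$ by a convex combination of $w_i$ and $z_i/(1+z_i^2)$. Hence $|w_i|\le1/2$ throughout.

Suppose that $z$ lies in the box
$$0<z_1\le\tfrac1{40},\qquad|z_2|\le\tfrac14,\qquad|z_3-2|\le\tfrac14.$$
The scale update gives $\tau=1/z_1$, so $\tau T_tZ=X_t$ and $L_Z\ge z_1^{-2}$. Each column of $g_Z$ is then
$$g=(1+|w|^2)*z-w+s\,(1,-2,1)^T,\qquad s=z_1-2z_2+z_3\in[\tfrac54,3].$$
Therefore $3/4\le g_1\le4$ and $|g_2|,|g_3|\le7\le10g_1$. The $Z$-update lowers $z_1$ by some $\delta$ with $0<\delta\le4z_1^2<z_1$, and it moves each of $z_2,z_3$ by at most $10\delta$.

Since $z_1$ stays positive, the decrements so far total less than $1/40$. Thus $z_2$ and $z_3$ remain within $1/4$ of their initial values. By induction $z$ never leaves the box, and $\phi_r\ge3(3/4)^2>1$. ∎

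## 5 Conclusions

With the gradient coefficient corrected, the convergence theorem for BRAINZOOM follows from a single descent inequality:

- **Stationarity** of limit points holds for all data and starting points under the assumptions of Section 3.1.
- **The $O(1/N)$ best-iterate rate** holds when the step sizes stay away from zero, and can fail otherwise.

# Supplementary Materials

## A Step sizes

**Lemma 1.** *If $x^+$ is obtained from $x$ by adding $\Delta$ to one block $B$, then*
$$f(x^+)\le f(x)+2\langle g_B(x),\Delta\rangle+L_B(x)\|\Delta\|^2.$$

*Proof.* The concave function $t\mapsto(t+\epsilon)^{p/2}$ lies below its tangents. Applying this entrywise gives
$$\|A+E\|_{p,\epsilon}^p\le\|A\|_{p,\epsilon}^p+p\big\langle|D(A)|^2*A,E\big\rangle+\tfrac p2\|D(A)*E\|^2.$$
Every argument of a norm in (3.1) is affine in the block $B$. Expand the three squared norms, and use the displayed bound on the two penalties. The terms linear in $\Delta$ form the derivative $2\langle g_B,\Delta\rangle$. The quadratic terms are
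$$
\begin{aligned}
B=\tau:&\quad\|T_tZ\|^2\Delta^2,\\
B=W:&\quad\|(Z*\Delta)T_s\|^2+\mu\|\Delta\|^2,\\
B=Z:&\quad\tau^2\|T_t\Delta\|^2+\|(W*\Delta)T_s\|^2+\mu\|\Delta\|^2\\
&\quad+\tfrac{\rho p}2\big(\|D_s*(H_s\Delta)\|^2+\|D_t*(\Delta H_t)\|^2\big).
\end{aligned}
$$
Both $H_s\Delta$ and $\Delta H_t$ are combinations of submatrices of $\Delta$ with the stencil as coefficients. By the triangle inequality, their norms are at most $c_H\|\Delta\|$. Since $\|A*E\|^2\le\max|A|^2\,\|E\|^2$ and $\rho p/2\le\rho$, each of the three expressions is at most $L_B\|\Delta\|^2$, term by term. ∎

## B Proof of Theorem 1

By (3.2) and Lemma 1, each update lowers $f$ by at least $L_B^r\|\Delta_B^r\|^2$. Adding up,
$$\sum_{r\ge1}\sum_BL_B^r\|\Delta_B^r\|^2\le f(x_1)-f_\star.\tag{B.1}$$
We read off the two parts of the theorem in turn.

**Proposition 1.** *Every limit point of $(x_r)$ is stationary.*

*Proof.* Since $L_W,L_Z\ge\mu$, (B.1) gives $\Delta_W^r\to0$ and $\Delta_Z^r\to0$. So if $x_{r+1}\to\bar x$ along a subsequence, then $y_r\to\bar x$ and $y_r'\to\bar x$ along it too. The update of $\tau$ is an exact minimization, and (3.2) describes the other two updates:
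$$g_\tau(y_r)=0,\qquad g_W(y_r)=-L_W(y_r)\Delta_W^r,\qquad g_Z(y_r')=-L_Z(y_r')\Delta_Z^r.\tag{B.2}$$
All $g_B$ and $L_B$ are continuous, so passing to the limit gives $\nabla f(\bar x)=0$. ∎

**Proposition 2.** *For every $N\ge1$, $\ \min_{r\le N}\phi_r\le\Lambda_N(f(x_1)-f_\star)/N$.*

*Proof.* By (3.2) and (B.1),
$$N\min_{r\le N}\phi_r\le\sum_{r\le N}\sum_B(L_B^r)^2\|\Delta_B^r\|^2\le\Lambda_N\big(f(x_1)-f_\star\big).\qquad∎$$

Finally, if $(x_r)$ is bounded, so are $(y_r)$ and $(y_r')$, and continuity of the $L_B$ gives $\Lambda<\infty$. This proves Theorem 1.

## C The last iterate

This appendix goes beyond what [1] proves and is not needed above. It follows the method of Attouch and Bolte [12]. We use the Łojasiewicz inequality (see [11]): if $f$ is real analytic near $a$, there are $\theta\in(0,1)$ and $C>0$ with $|f-f(a)|^\theta\le C\|\nabla f\|$ near $a$. On a smaller neighborhood, where $|f-f(a)|\le1$, this gives $|f-f(a)|\le C\|\nabla f\|$.

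**Proposition 3.** *In the setting of Theorem 1, suppose that $(x_r)$ is bounded, and let $\bar x$ be a limit point. Then $f(x_r)-f(\bar x)=O(1/r)$ and $\phi_r=O(1/r)$.*

*Proof.* By descent, $e_r=f(y_r)-f(\bar x)$ decreases to $0$. The function $f$ is analytic because $\epsilon>0$, and it equals $f(\bar x)$ on the compact set of limit points of $(y_r)$. Covering that set by finitely many of the above neighborhoods gives $e_r\le C\|\nabla f(y_r)\|$ for large $r$.

Since $\Lambda<\infty$ and $g_Z$ is Lipschitz on bounded sets, (B.2) and descent give
$$\|\nabla f(y_r)\|^2\le C'\big(\|\Delta_W^r\|^2+\|\Delta_Z^r\|^2\big)\le\frac{C'}{\mu}(e_r-e_{r+1}).$$
Thus $e_r^2\le K(e_r-e_{r+1})$ for some $K>0$ and all large $r$. Either $e_r$ is eventually zero, or $1/e_{r+1}-1/e_r\ge1/K$ for all large $r$. In both cases $e_r=O(1/r)$. Finally,
$$0\le f(x_{r+1})-f(\bar x)\le e_r,\qquad\phi_{r+1}\le\Lambda\big(f(x_{r+1})-f(x_{r+2})\big)\le\Lambda e_r.\qquad∎$$
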